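# On multichannel signal detection when the channels differ in smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ channels with white Gaussian noise, $k$ of which carry signals. Each signal belongs to a periodic $L_q$-Sobolev ball and is separated from zero in $L_p$, where $1\le p\le2$ and $p\le q\le\infty$. The unknown smoothness may change from channel to channel, taking at most $s$ values in a fixed interval. The separation radii tend to zero, and $M$ denotes the logarithm of the reciprocal of their common scale parameter. Two questions are answered.

(1) What is the exact minimax error when $k^2\gg nM$ and $s^2\gg M$? Its asymptotics is Gaussian and is determined by the best constant in a Gagliardo–Nirenberg inequality involving the $H^{-1/4}$-norm. When the radii are normalized by this constant, one quadratic test is asymptotically minimax for all these $p,q$.

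(2) How does the price of adaptation depend on $s$? We find its order for all given $1\le s\le k\le n$. For large $k$ it is $s^2\log(1+M/s^2)$. It grows from $\log M$ to $M$ and saturates at $s\asymp\sqrt M$.

*Key words:* multichannel signal detection, adaptive testing, sharp asymptotics, interpolation inequalities.

*Mathematics Subject Classification:* 62G10, 62G20.

## 1 Statement of the problem

### 1.1 Model

The observations are
$$dX_i(t)=f_i(t)\,dt+\varepsilon\,dW_i(t),\qquad t\in(0,1),\quad i=1,\dots,n,$$
with independent Wiener processes $W_i$ and known $\varepsilon>0$. Limits are taken as $n\to\infty$. The parameters $\varepsilon,k,s,\rho$ may depend on $n$.

We regard signals as real functions on the circle $\mathbb R/\mathbb Z$, with Fourier coefficients $\hat f(j)$. Let $D^\tau$ multiply $\hat f(j)$ by $(\mathrm i j)^\tau$ for $j\ne0$ and annihilate constants. For positive integer $\sigma$ this gives $D^\sigma f=(2\pi)^{-\sigma}f^{(\sigma)}$. Fix
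$$1\le p\le2,\qquad p\le q\le\infty,\qquad 0<\sigma_-<\sigma_+<\infty,$$
and for $\sigma\in[\sigma_-,\sigma_+]$ put
$$F(r,\sigma)=\{f\in L_2:\ \|f\|_p\ge r,\ \|D^\sigma f\|_q\le1\}.$$
Throughout the paper the radii are
$$r(\sigma)=(\rho\lambda(\sigma))^{\sigma/(4\sigma+1)},\qquad \rho\to0, \tag{1}$$
where $\lambda$ is a fixed positive continuous function. We write
$$M=\log(1/\rho),\qquad \mu=\rho/\varepsilon^4,\qquad m(\sigma)=\rho^{-1/(4\sigma+1)},\qquad \omega(\sigma)=r(\sigma)^{-1/\sigma}\asymp m(\sigma).$$
The critical frequencies $\omega(\sigma)$ cover a number of octaves of order $M$.

For $1\le s\le k\le n$, let $F^n_{k,s}$ consist of the collections $\bar f=(f_1,\dots,f_n)$ with the following property. There are a set $S$ of $k$ channels and numbers $\sigma_i\in[\sigma_-,\sigma_+]$, $i\in S$, **taking at most $s$ distinct values**, such that
$$f_i\in F(r(\sigma_i),\sigma_i)\ \text{ for } i\in S,\qquad f_i=0\ \text{ for } i\notin S.$$
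We test $\bar f=0$ against $\bar f\in F^n_{k,s}$ and study
$$\gamma_n(\psi)=E_0\psi+\sup_{\bar f\in F^n_{k,s}}E_{\bar f}(1-\psi),\qquad \gamma_n=\inf_\psi\gamma_n(\psi).$$
The case $s=1$ is the usual adaptive problem. For $s=k$, every channel has its own smoothness.

### 1.2 Results for common smoothness

The model is due to Ingster and Lepski [6]. For known $\sigma$ they found that the critical order of $\mu$ is $n/k^2$ when $n=O(k^2)$. It is $\log n$ when $k\le n^\delta$, $\delta<1/2$, provided $n$ is not too large relative to $1/\varepsilon$. Kotekal and Gao [12] obtained the rates for all $k$ in the related sparse additive model.

For one channel, adaptation to $\sigma$ multiplies the critical $\mu$ by $\log M$ (Spokoiny [14]). For large $k$, Theorem 4 of [6] states a factor of order $M$. Kotekal and Gao [12] corrected this claim: for common smoothness, the factor is again an iterated logarithm. Indeed, the prior in [6, (75)] draws the smoothness separately in each channel. The arguments for Theorems 4 and 5 of [6] therefore concern our case $s=k$, and the orders for that case, away from $k\asymp\sqrt n$, should be credited to them. This discrepancy is what suggests the parameter $s$.

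Sharp constants are known for ellipsoids and other bodies in sequence space. See Ermakov [4] for one channel, Gayraud and Ingster [5] for many components with known $\sigma$, and [7], [9] for adaptation in one channel. The optimal tests there are tuned to the body. We are not aware of published sharp results for channels of different smoothness, or of results for $1<s<k$.

## 2 Sharp asymptotics for large $k$ and $s$

For a real trigonometric polynomial $g\neq0$ with zero mean, set
$$Q(g)=\|D^{-1/4}g\|_2^2=\sum_{j\ne0}|j|^{-1/2}|\hat g(j)|^2,\qquad K(g,\sigma)=\frac{Q(g)\,\|D^\sigma g\|_q^{1/(2\sigma)}}{\|g\|_p^{2+1/(2\sigma)}}.$$
Let $K(\sigma)=\inf_gK(g,\sigma)$. This is the best constant in the Gagliardo–Nirenberg inequality
$$K(\sigma)\,\|g\|_p^{2+1/(2\sigma)}\le\|D^{-1/4}g\|_2^2\,\|D^\sigma g\|_q^{1/(2\sigma)}. \tag{2}$$
It depends on $p,q$, and it is positive and continuous in $\sigma$ (Lemma 4.3). Put
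$$b(\sigma)=K(\sigma)\sqrt{\lambda(\sigma)},\qquad I=\int_{\sigma_-}^{\sigma_+}\frac{d\sigma}{(4\sigma+1)^2\,b^2(\sigma)},\qquad u_n^2=\frac{k^2\rho}{16\,I\,n\,\varepsilon^4\log(1/\rho)}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (1) and*
$$k^2/(nM)\to\infty,\qquad s^2/M\to\infty. \tag{3}$$

(1) *One has $\gamma_n\ge2\Phi(-u_n/2)+o(1)$.*

(2) *This bound is attained by the following test. Define $\sigma(j)$ by $m(\sigma(j))=|j|$, with $\sigma(j)=\sigma_+$ for $|j|<m(\sigma_+)$ and $\sigma(j)=\sigma_-$ for $|j|>m(\sigma_-)$. Let $m_-=m(\sigma_+)/M$, $m_+=Mm(\sigma_-)$, and*
$$w_j=\frac{\mathbf 1_{|j|\le m_+}}{b(\sigma(j))\sqrt{\max(|j|,m_-)}},\qquad W=\sum_{j\in\mathbb Z}w_j^2,$$
$$t_n=\frac1{\sqrt{2nW}}\sum_{i=1}^n\sum_{j\in\mathbb Z}w_j(|x_{ij}|^2-1),\qquad x_{ij}=\varepsilon^{-1}\int_0^1e^{-2\pi\mathrm ijt}\,dX_i(t).$$
*Then $\gamma_n(\mathbf 1_{t_n>u_n/2})=2\Phi(-u_n/2)+o(1)$.*

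Thus the two norms enter the answer only through the constant in (2). Choosing $\lambda=K^{-2}$ gives $b\equiv1$ and the following statement.

**Corollary 1.** *Assume (3) and let $r(\sigma)=(\rho/K^2(\sigma))^{\sigma/(4\sigma+1)}$, $\rho\to0$. Then the test with weights $\max(|j|,m_-)^{-1/2}$, $|j|\le m_+$, does not depend on $p,q$ and is asymptotically minimax for every $1\le p\le2$, $p\le q\le\infty$. Its error is $2\Phi(-u_n/2)+o(1)$, where*
$$u_n^2=\frac{(4\sigma_-+1)(4\sigma_++1)}{16(\sigma_+-\sigma_-)}\cdot\frac{k^2\rho}{n\varepsilon^4\log(1/\rho)}.$$

**Remark 2.1.** For $p=q=2$, Hölder's inequality gives $K\equiv1$, with equality in (2) for a cosine. Nearly least favorable signals are then randomly modulated pure tones, in contrast to the broad spectrum of [4]. For other $p,q$ we do not evaluate $K$ in closed form.

**Remark 2.2.** The weights $j^{-1/2}$ were proposed by Spitzner [13], who showed that they give the best adaptive rate among tapered quadratic tests. The statistic (17) of [6] is a dyadic analogue. In one channel such tests miss the optimal adaptive rate. Under (3), these weights are optimal among all tests, including the constant.

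Relations between sharp constants and extremal problems of analysis are familiar from pointwise estimation; see [10]. The mechanism here is the one behind Calderón's reproducing formula [1]. Averaging the spectrum of any $g$ over dilations, with the appropriate weight, produces the profile $|j|^{-1/2}$ multiplied by $Q(g)$.

## 3 Rates for arbitrary $k$ and $s$

Set
$$k_0=\frac ks,\qquad L=\log\Big(1+\frac M{s^2}\Big),\qquad \Lambda=\log\Big(1+\frac{nL}{k_0^2}\Big)+\frac L{k_0},$$
$$z_n=\Lambda^{-1}\min\big(\mu,\ r^2(\sigma_+)/\varepsilon^2\big).$$

**Theorem 2.** *Assume (1), and let $1\le s\le k\le n$ be arbitrary.*

(1) *If $z_n\to0$, then $\gamma_n\to1$.*

(2) *If $z_n\to\infty$, then $\gamma_n\to0$. The following test, which uses $k$ and $s$, provides distinguishability.*

*Let $y_{ij}$, $j\geq1$, be the coefficients of $\varepsilon^{-1}dX_i$ in the real trigonometric basis, ordered by frequency. Put*
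$$\chi_{il}=2^{-(l+1)/2}\sum_{j\le2^l}(y_{ij}^2-1).$$
*For a large constant $C_0$, let $\mathcal J$ be the set of values of $l(\sigma)=\lceil\log_2\max(C_0\omega(\sigma),\Lambda)\rceil$. Define*
$$\phi(x)=\begin{cases}x/(A\sqrt\Lambda),&\Lambda\le1,\\ \big(x/(A\sqrt\Lambda)-1\big)_+,&\Lambda>1,\end{cases}\qquad G(x)=\begin{cases}x,&s^2>M,\\ (x-k_0/8)_+,&s^2\le M,\end{cases}$$
$$Y_l=\sum_{i=1}^n\big(\phi(\chi_{il})-E_0\phi(\chi_{il})\big),\qquad U_n=\sum_{l\in\mathcal J}\big(G(Y_l)-E_0G(Y_l)\big).$$
*Then $\gamma_n(\mathbf 1_{U_n>k})\to0$ if $A=A_n\to\infty$ slowly enough.*

We have
$$r^2(\sigma_+)/\varepsilon^2\asymp\sqrt{\mu\, m(\sigma_+)}. \tag{4}$$
Hence, when $\Lambda=O(m(\sigma_+))$, the boundary is simply $\rho\asymp\varepsilon^4\Lambda$.

For example, let $\varepsilon=n^{-c}$, $c>0$, and $k\asymp n^\delta$. Then $M\asymp\log n$ at the boundary, and $\Lambda$ has the following orders.

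| | $s=1$ | general $s$ | $s=k$ |
|---|---|---|---|
| $\delta>1/2$ | $nk^{-2}\log\log n$ | $nk^{-2}s^2\log(1+s^{-2}\log n)$ | $nk^{-2}\log n$ |
| $\delta=1/2$ | $\log\log\log n$ | $\log\big(s^2\log(1+s^{-2}\log n)\big)$ | $\log\log n$ |
| $\delta<1/2$ | $\log n$ | $\log n$ | $\log n$ |

Thus, in this example, $\sqrt{\log n}$ different smoothness values are already as costly as arbitrarily many. Nested logarithms of a similar kind occur in submatrix detection [11]. There the support is a product set, whereas here each active channel selects its own frequency band.

**Remark 3.1.** Neither assumption in (3) can be dropped. If either ratio in (3) tends to zero, then $\Lambda=o(nM/k^2)$; use $\Lambda\le 2ns^2L/k^2$ and $sL\le\sqrt M$. When also $\Lambda=O(m(\sigma_+))$, Theorem 2 gives $\gamma_n\to0$ for $\Lambda\ll\mu\ll nM/k^2$, although $u_n\to0$.

## 4 Auxiliary results

All estimates below are uniform in $\sigma\in[\sigma_-,\sigma_+]$. The letters $c,C$ denote positive constants which do not depend on $n$.

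### 4.1 Multipliers

If $\varphi(\xi)=\int\check\varphi(y)e^{-2\pi\mathrm i\xi y}dy$, then multiplication of $\hat f(j)$ by $\varphi(j/m)$ maps $f$ to
$$\int_{\mathbb R}\check\varphi(y)f(\cdot-y/m)\,dy.$$
Its norm on every $L_q$ is at most $\|\check\varphi\|_1$.

The Fejér operator $J_m$ corresponds to $\varphi(\xi)=(1-|\xi|)_+$. Its kernel $(\sin\pi y/\pi y)^2$ is a probability density with mass at most $1/T$ outside $(-T,T)$. The operator $V_m=2J_{2m}-J_m$ has norm at most 3. Its multiplier lies in $[0,1]$, equals 1 for $|j|\le m$, and vanishes for $|j|\ge2m$.

**Lemma 4.1.** *The following hold for every exponent $q\in[1,\infty]$.*

(a) *$\|f-V_mf\|_q\le Cm^{-\sigma}\|D^\sigma f\|_q$.*

(b) *Let $g$ and $a$ be trigonometric polynomials. Suppose that $g$ has spectrum in $|j|\ge m$, that $|a|\le1$, and that $\deg a\le d\le m/2$. Then, for $\tau=-\sigma$ and $\tau=-\sigma-1/4$,*
$$\|D^\tau(ag)-aD^\tau g\|_q\le Cd\,m^{\tau-1}\|g\|_q.$$
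*If $g$ has spectrum in $m\le|j|\le Rm$, this also holds for $\tau=\sigma$, with $C=C_R$.*

(c) *If $g$ has spectrum in $m\le|j|\le Rm$ and $|\tau|\le1$, then $\|m^{-\tau}D^\tau g-g\|_q\le C_R|\tau|\|g\|_q$.*

*Proof.* Let $\varphi(\xi)$ be $(\mathrm i\xi)^\tau$ times a smooth cutoff which vanishes near 0 and equals 1 for $|\xi|\ge1/2$. The dyadic piece of $\varphi$ at $|\xi|\asymp2^l$ contributes $O(2^{l\tau})$ to $\int(1+|y|)|\check\varphi(y)|dy$. So this integral is bounded for the negative $\tau$ considered. Applying the multiplier with $\tau=-\sigma$ to $D^\sigma f-V_mD^\sigma f$ gives (a).

The difference in (b) equals
$$m^\tau\int\check\varphi(y)\,\big(a(t-y/m)-a(t)\big)\,g(t-y/m)\,dy,$$
and $\|a'\|_\infty\le2\pi d$ by Bernstein's inequality. For $\tau=\sigma$, cut $\varphi$ off smoothly beyond $R+1$ as well. For (c), use this compactly supported cutoff times $(\mathrm i\xi)^\tau-1$; the product has $C^2$-norm at most $C_R|\tau|$. □

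### 4.2 Localization of the inequality (2)

The weights $w_j$ are proportional to $|j|^{-1/2}$ only locally, so we need a version of (2) which uses a bounded number of octaves. Put
$$Q_{\omega,R}(f)=\sum_{|j|\le R\omega}\max(|j|,\omega/R)^{-1/2}|\hat f(j)|^2.$$

**Lemma 4.2.** *For $\eta\in(0,1/2)$ and $E^*>0$ there is $R$ with the following property. Suppose that*
$$\omega\ge R,\qquad \|f\|_p\ge1,\qquad \|D^\sigma f\|_q\le\omega^\sigma,\qquad E:=\omega^{1/2}Q_{\omega,R}(f)\le E^*.$$
*Then there is a real trigonometric polynomial $g$ with spectrum in $\omega/R\le|j|\le R\omega$ such that*
$$\|g\|_p\ge1-\eta,\qquad \|D^\sigma g\|_q\le(1+\eta)\omega^\sigma,\qquad \omega^{1/2}Q(g)\le E+\eta.$$

*Proof.* The number $R$ is chosen last. For $1/R\le x\le R$,
$$\sum_{|j|\le x\omega}|\hat f(j)|^2\le x^{1/2}E. \tag{5}$$

*High frequencies.* Let $f_1=J_{y^2\omega}f$, $y\ge2$. Split $f$ into $V_{y\omega}f$ and the remainder. On the spectrum of the first part, the multiplier of $\mathrm{Id}-J_{y^2\omega}$ is at most $2/y$. Since $p\le\min(2,q)$, relation (5) and Lemma 4.1(a) give
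$$\|f-f_1\|_p\le C(y^{-3/4}+y^{-\sigma})\le\eta/2$$
for a large $y$, which we now fix. From here on, constants may depend on $y,\eta,E^*$. The function $h=\omega^{-\sigma}D^\sigma f_1$ satisfies $\|h\|_q\le1$ and $\|h\|_2\le C$.

*Low frequencies.* For small $\delta$ put
$$f_2=f_1-V_{\delta\omega}f_1,\qquad v=V_{\delta\omega}h,\qquad\theta=\sigma+1/4.$$
Then $\omega^{-\sigma}D^\sigma f_2=h-v$ has spectrum in $|j|>\delta\omega$. By (5),
$$\|f_1-f_2\|_2\le C\delta^{1/4},\qquad \|v\|_2\le C\delta^\theta.$$
Also $\|v\|_q\le3$ and $\omega^{1/2}Q(f_2)\le E$. If $q\le2$, the function $g=f_2$ has the required properties for small $\delta$.

*The case $q>2$.* Now $\|v\|_q$ need not be small, and we remove the set where $v$ is large. Divide the circle into $B=\lceil\delta^{1+3\theta/2}\omega\rceil$ equal arcs. For large $R$ we have $B\le2\delta^{1+3\theta/2}\omega$. On each arc $\Delta$,
$$\max_\Delta v^2\le B\int_\Delta v^2+2\int_\Delta|vv'|.$$
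Since $\|v'\|_2\le4\pi\delta\omega\|v\|_2$, the sum of these maxima is at most $C\delta^{1+2\theta}\omega$. Mark the arcs on which $\max|v|>\eta/2$. The union $\Omega$ of the marked arcs and their neighbors has measure $|\Omega|\le C\delta^{\theta/2}$.

Take $T=6/\eta$ and $a=J_{TB}(1-\mathbf 1_\Omega)$. Then $0\le a\le1$, $\int(1-a)=|\Omega|$, and $a\le\eta/6$ on the marked arcs. For small $\delta$,
$$\deg a\le C\delta^{1+3\theta/2}\omega\le\delta\omega/2.$$
Define $g=\omega^\sigma D^{-\sigma}(a(h-v))$. Its spectrum lies in $\delta\omega/2\le|j|\le2y^2\omega$, and
$$\omega^{-\sigma}\|D^\sigma g\|_q\le1+\|av\|_q\le1+\eta/2+3\eta/6=1+\eta.$$
Lemma 4.1(b), applied in $L_2$ with $m=\delta\omega$, gives
$$\|g-af_2\|_2+\omega^{1/4}\|D^{-1/4}g-aD^{-1/4}f_2\|_2\le C\delta^{\theta/2}.$$
Hence $\omega^{1/2}Q(g)\le E+\eta$ for small $\delta$.

Finally, for $\delta\le x\le1$, split $f_1$ into $V_{x\omega}f_1$ and the remainder. By (5), Hölder's inequality and Lemma 4.1(a),
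$$\|(1-a)f_1\|_2\le Cx^{1/4}+C|\Omega|^{1/2-1/q}x^{-\sigma}.$$
Choose first $x$ and then $\delta$ small. Then $\|g-f_1\|_2\le\eta/2$, so $\|g\|_p\ge1-\eta$. □

**Lemma 4.3.** *The function $K$ is positive and continuous. For every $\eta>0$ there is $R$ such that, if $f\in F(r,\sigma)$ and $\omega=r^{-1/\sigma}\ge R$, then*
$$Q_{\omega,R}(f)\ge(1-\eta)K(\sigma)\,r^{2+1/(2\sigma)}. \tag{6}$$

*Proof.* The quantity $K(f,\sigma)$ is invariant under $f\mapsto cf(N\,\cdot)$ for positive integers $N$. So a polynomial $f$ with zero mean can be normalized to have $\|f\|_p=1$ and $\omega:=\|D^\sigma f\|_q^{1/\sigma}$ as large as we please. Then $E\le\omega^{1/2}Q(f)=K(f,\sigma)$, and
$$1\le\|V_{y\omega}f\|_2+Cy^{-\sigma}\le(2y)^{1/4}K(f,\sigma)^{1/2}+Cy^{-\sigma}.$$
A large fixed $y$ shows that $K\ge c$. Testing with a cosine shows that $K$ is bounded. Let $E^*=1+\sup K$.

The polynomial in Lemma 4.2 satisfies
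$$K(\sigma)\le K(g,\sigma)\le E+C\eta, \tag{7}$$
with $C$ independent of $\eta$. Applying this to $f/r$ and renaming $\eta$ proves (6); the case $E>E^*$ is trivial.

Let $K_R(\sigma)$ be the infimum of $K(g,\sigma)$ over $g$ with spectrum in some band $m\le|j|\le R^2m$. By (7), $K_R\to K$ uniformly as $R\to\infty$. For such $g$,
$$K(g,\sigma)=\frac{m^{1/2}Q(g)}{\|g\|_p^2}\,Y(\sigma)^{1/(2\sigma)},\qquad Y(\sigma)=\frac{m^{-\sigma}\|D^\sigma g\|_q}{\|g\|_p}.$$
The first factor is at least $1/R$. Also $Y\ge c$ by Lemma 4.1(a), because $V_{m/2}g=0$. Thus $c\le Y(\sigma)\le C_R$ whenever $K(g,\sigma)\le E^*$. For these $g$, Lemma 4.1(c) yields
$$K(g,\sigma')\le K(g,\sigma)+C_R|\sigma'-\sigma|$$
for $\sigma'$ near $\sigma$. So $K_R$ is continuous for large $R$, and hence so is $K$. □

### 4.3 The statistic $t_n$

The definition of $\sigma(j)$ gives $|\sigma(j)-\sigma(j')|\le C|\log(j/j')|/M$ for $j,j'>0$. The substitution $\log j=M/(4\sigma+1)$ gives
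$$W\sim8IM,\qquad u_n^2\sim\frac{k^2\mu}{2nW}; \tag{8}$$
the frequencies with $|j|\notin[m(\sigma_+),m(\sigma_-)]$ contribute only $O(\log M)$ to $W$.

**Lemma 4.4.** *Under the null hypothesis, $t_n$ is asymptotically $N(0,1)$. Uniformly over $\bar f\in F^n_{k,k}$,*
$$t_n\ge t_n^0+(1-o(1))u_n-o_P(1),$$
*where $t_n^0$ is the same statistic computed from the noise alone.*

*Proof.* The variable $\sqrt n\,t_n^0$ is a sum of $n$ i.i.d. terms with mean 0, variance 1 and fourth moment at most 15. This proves the first claim.

Fix $R$ and let $\omega=\omega(\sigma)$. For $|j|\le R\omega$,
$$w_j\ge(1-o(1))\,b(\sigma)^{-1}\max(|j|,\omega/R)^{-1/2}.$$
Indeed, $m_-\le C\omega/M$. If $|j|\ge\omega/\sqrt M$, then $\sigma(j)=\sigma+o(1)$. For smaller $|j|$ we have $w_j\ge cM^{1/4}\omega^{-1/2}$. Since $r(\sigma)^{2+1/(2\sigma)}=\sqrt{\rho\lambda(\sigma)}$, inequality (6) gives
$$\sum_jw_j|\hat f(j)|^2\ge(1-o(1))\sqrt\rho$$
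uniformly over $\sigma$ and $f\in F(r(\sigma),\sigma)$. By (8), $e_n:=E_{\bar f}t_n\ge(1-o(1))u_n$.

The remainder $t_n-t_n^0-e_n$ is centered Gaussian with variance at most $4(2nW)^{-1/2}e_n\max_jw_j=o(e_n)$. It is therefore $o_P(1+e_n)$. □

## 5 Proofs of Theorems 1, 2

### 5.1 Lower bounds

For a prior on $F^n_{k,s}$, let $\mathcal L_n$ be the likelihood ratio of the mixture with respect to $P_0$. Then
$$\gamma_n\ge E_0\min(1,\mathcal L_n),\qquad E_0\mathcal L_n^2=E\exp\Big(\varepsilon^{-2}\sum_i(f_i,f_i')\Big),$$
where $\bar f,\bar f'$ are independent draws from the prior. In particular, $E_0\mathcal L_n^2\to1$ implies $\gamma_n\to1$. We begin with priors for one channel.

**Lemma 5.1.** *For every $\eta>0$ there is $C=C(\eta)$ such that the following holds for large $n$. There are a probability $P$ on a finite set $\mathcal N$ of integers, numbers $\sigma_N\in[\sigma_-,\sigma_+]$, and priors $\pi_N$ on $F(r(\sigma_N),\sigma_N)$, $N\in\mathcal N$, for which*
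$$\kappa(N,N')=\iint e^{(f,f')/\varepsilon^2}\pi_N(df)\,\pi_{N'}(df')-1$$
*has these properties:*

(i) *$0\le\kappa\le\kappa^*:=e^{C\mu}-1$. For each $N'$, the function $\kappa(\cdot,N')$ vanishes outside an interval of $P$-measure at most $C/M$.*

(ii) *$\bar\kappa:=\sum_{N,N'}P(N)P(N')\kappa(N,N')\le(1+\eta)e^{C\mu}\mu/(2W)$.*

*Proof.* It is enough to take $\eta$ small and obtain (ii) with $1+O(\eta)$, where the implied constant does not depend on $\eta$.

*Construction.* By Lemma 4.3 and compactness, there is a finite set $\mathcal G$ of real trigonometric polynomials with zero mean and $\|g\|_p=1$ such that
$$\min_{g\in\mathcal G}K(g,\sigma)\le(1+\eta)K(\sigma)\quad\text{for all }\sigma.$$
Let $H$ bound their degrees and put $\Gamma=(4H)^{1/\eta}$. A large $T$ and a small $\delta<\min(\eta,1/2)$ are fixed below.

Let $\mathcal N$ be the set of integers in $[Mm(\sigma_+),\,m(\sigma_-)/M]$, and let $P(N)$ be proportional to $w_N^2$. Then
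$$P(N)=(2+o(1))\,w_N^2/W\le C/(NM). \tag{9}$$
Divide $\mathcal N$ into groups $\Gamma^l\le N<\Gamma^{l+1}$. To each group attach the integer $B=\lfloor\delta\Gamma^l/T\rfloor$ and one $g\in\mathcal G$ such that $K(g,\sigma(N))\le(1+2\eta)K(\sigma(N))$ throughout the group. This is possible because $\sigma(N)$ varies by $o(1)$ within a group.

Let $\zeta$ be the step function taking independent random signs on $B$ equal arcs, and put $a=J_{TB}\zeta$. With $\tau$ independent and uniform on the circle, let $\pi_N$ be the law of
$$f(t)=A_N\,g(N(t+\tau))\,a(t+\tau).$$
For all choices of signs we have $|a|\le1$, $\deg a\le\delta N$, and
$$\|\zeta-a\|_1\le2\int(\sin\pi y/\pi y)^2\min(1,|y|/T)\,dy.$$
The right side tends to zero as $T\to\infty$. Hence, for large $T$ and then, by Lemma 4.1(b), for small $\delta$,
$$\|f\|_p\ge A_N/(1+\eta),\qquad \|D^\sigma f\|_q\le(1+\eta)A_NN^\sigma\|D^\sigma g\|_q.$$
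Let $\sigma_N$ solve
$$(1+\eta)^2\,r(\sigma)N^\sigma\|D^\sigma g\|_q=1, \tag{10}$$
and put $A_N=(1+\eta)r(\sigma_N)$. A solution exists because the left side is continuous in $\sigma$, tends to 0 at $\sigma_-$, and tends to $\infty$ at $\sigma_+$, uniformly in $N$. Then $f\in F(r(\sigma_N),\sigma_N)$ surely.

By (10), $N\asymp m(\sigma_N)$, so $\sigma_N=\sigma(N)+o(1)$. Also
$$A_N^2N^{-1/2}Q(g)=(1+\eta)^{2+1/\sigma_N}K(g,\sigma_N)\sqrt{\rho\lambda(\sigma_N)}.$$
Therefore
$$A_N^2\,w_N\,Q(g)\le(1+O(\eta))\sqrt\rho,\qquad A_N^2\le C\sqrt{\rho N}. \tag{11}$$

*Proof of (i).* The spectrum of $f$ lies in $N/2\le|j|\le2HN$. Thus $Z=(f,f')/\varepsilon^2$ vanishes unless $N/N'\in[1/(4H),4H]$. By (9), this range of $N$ has $P$-measure at most $C/M$.

In this range, condition on $f'$ and $\tau$. Then $Z=\sum_{l\le B}\pm z_l$ with independent signs. The Fejér mean of the indicator of an arc is nonnegative and has integral $1/B$, so $|z_l|\le C\varepsilon^{-2}A_NA_{N'}/B$. Since $B\ge cN$, (11) gives $\sum z_l^2\le C\mu$. The inequalities $1\le\prod\cosh z_l\le\exp(\sum z_l^2/2)$ now prove (i). They also give
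$$\kappa(N,N')\le e^{C\mu}\,EZ^2/2. \tag{12}$$

*Proof of (ii).* Draw $N$ from $P$ and then $f$ from $\pi_N$, and set $v_j=E|\hat f(j)|^2=v_{-j}$. The uniform shift makes different Fourier coefficients uncorrelated. Averaging (12), we get
$$\bar\kappa\le\frac{e^{C\mu}}{2\varepsilon^4}\sum_jv_j^2. \tag{13}$$
Since $\deg a<N/2$, for $j>0$ we have
$$|\hat f(j)|^2=A_N^2\sum_{h=1}^H|\hat g(h)|^2\,|\hat a(j-hN)|^2.$$
The numbers $E|\hat\zeta(\nu)|^2$ are the Fourier coefficients of $(1-B|t|)_+$, $|t|\le1/2$. For $h\le H\le B$, this function vanishes at the nonzero multiples of $1/h$ on the circle. Its coefficients therefore sum to $1/h$ over each residue class modulo $h$. As $|\hat a|\le|\hat\zeta|$,
$$\sum_{N\text{ in one group}}E|\hat a(j-hN)|^2\le1/h.$$
A nonzero term has $|j-hN|\le\eta N$, and then $w_N\le(1+O(\eta))\sqrt h\,w_j$. By (9) and (11), one group contributes to $v_j$ at most
$$(1+O(\eta))\frac{\sqrt\rho\,w_j}{W}\sum_{h=1}^H\frac{2h^{-1/2}|\hat g(h)|^2}{Q(g)}=(1+O(\eta))\frac{\sqrt\rho\,w_j}{W}.$$

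Only $N\in[j/(2H),2j]$ can contribute. So at most two groups contribute, and at most one unless $j\in[\Gamma^l/2,2H\Gamma^l]$ for some $l$. The exceptional $j\in[m_-,m_+]$ carry a fraction $O(\log(4H)/\log\Gamma)+o(1)=O(\eta)$ of $W$. Hence $\sum v_j^2\le(1+O(\eta))\rho/W$, and (ii) follows from (13). □

Next we ensure that at most $s$ smoothness values occur. For $\alpha=1,\dots,s$, let $N_\alpha$ be the quantile function of $P$ evaluated at a uniform point of $((\alpha-1)/s,\alpha/s)$, these points being independent. The average of the laws of the $N_\alpha$ is $P$. An interval of $P$-measure at most $C/M$ contains at most $2+Cs/M$ of the $N_\alpha$.

Define a prior $\Pi$ on $F^n_{k,s}$ as follows. Draw $N_1,\dots,N_s$ and a uniform $k$-subset $S$. Each channel in $S$ independently picks a uniform $\alpha$ and a signal from $\pi_{N_\alpha}$.

**Lemma 5.2.** *For the prior $\Pi$,*
$$\log E_0\mathcal L_n^2\le e^{d_1+d_2}\,\frac{k^2\bar\kappa}n,\qquad d_1=\frac{k_0^2\kappa^*}n\Big(2+\frac{Cs}M\Big),\qquad d_2=e^{d_1}\frac{k_0^2\kappa^*}n\cdot\frac{Cs}M.$$

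*Proof.* Let $\Theta=s^{-2}\sum_{\alpha,\alpha'}\kappa(N_\alpha,N'_{\alpha'})\ge0$. A fixed set of $d$ channels lies in $S$ with probability at most $(k/n)^d$. Therefore
$$E_0\mathcal L_n^2=E(1+\Theta)^{|S\cap S'|}\le E(1+k\Theta/n)^k\le E\exp\Big(\frac{k_0^2}n\sum_{\alpha,\alpha'}\kappa(N_\alpha,N'_{\alpha'})\Big).$$
We use twice the bound $Ee^X\le\exp(e^dEX)$, valid for $0\le X\le d$. Given the $N'_{\alpha'}$, the terms indexed by $\alpha$ are independent and at most $d_1$. Integrating them out gives the upper bound
$$E\exp\Big(e^{d_1}\frac{k_0^2s}n\sum_{\alpha'}\sum_NP(N)\kappa(N,N'_{\alpha'})\Big).$$
The terms indexed by $\alpha'$ are independent and at most $d_2$. A second application finishes the proof. □

#### 5.1.1 Lower bounds for Theorem 1

Passing to subsequences, we may assume $u_n\to u<\infty$, since for $u=\infty$ there is nothing to prove. By (3), $\mu=O(nM/k^2)\to0$, and so $k_0^2\kappa^*/n=O(M/s^2)$. It follows that
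$$d_1+d_2=O(M/s^2+1/s)\to0.$$
Lemmas 5.1, 5.2 and (8) give
$$\limsup E_0\mathcal L_n^2\le e^{(1+\eta)u^2}.$$

We show that a function of $t_n$ accounts for almost all of this second moment, as in the conditioning method of [8]. For $c>1$ put $e_c(x)=\min(c,e^{ux-u^2/2})$, and let $\xi\sim N(0,1)$. The function $e_c$ is bounded, nondecreasing and uniformly continuous. Since $E_0\mathcal L_ne_c(t_n)$ is the mean of $e_c(t_n)$ under the mixture, Lemma 4.4 gives
$$\limsup E_0\big(\mathcal L_n-e_c(t_n)\big)^2\le e^{(1+\eta)u^2}-2Ee_c(\xi+u)+Ee_c^2(\xi).$$
As $c\to\infty$, the right side tends to $e^{(1+\eta)u^2}-e^{u^2}$. Moreover,
$$E_0\min(1,e_c(t_n))\to E\min(1,e^{u\xi-u^2/2})=2\Phi(-u/2).$$
Consequently
$$\liminf\gamma_n\ge2\Phi(-u/2)-\big(e^{(1+\eta)u^2}-e^{u^2}\big)^{1/2}.$$
Let $\eta\to0$. □

#### 5.1.2 Lower bounds for Theorem 2

Fix $\eta$ in Lemma 5.1. Passing to subsequences, it suffices to treat three cases. In each we use $(1+x)^c-1\le cx$ for $x\geq0$, $0\le c\le1$.

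*Case 1: $\mu=o(\log(1+nL/k_0^2))$.* Use $\Pi$. Here $k_0^2\kappa^*/n=o(L)$. Since $Ls/M\le1$, we have $d_1=o(L)+o(1)$. The inequality $Le^{L/2}\le e^L-1=M/s^2$ then gives
$$e^{d_1}k_0^2\kappa^*/n=o(M/s^2),\qquad d_2\to0.$$
As $\bar\kappa\le C\kappa^*/M$, Lemma 5.2 yields $E_0\mathcal L_n^2\to1$.

*Case 2: $\mu=o(L/k_0)$.* Divide the first $k$ channels into $s$ fixed sets, each of size at most $2k_0$. In the set with index $\alpha$, draw the signals independently from $\pi_{N_\alpha}$. The law of $N_\alpha$ is at most $sP$, so $\kappa(N_\alpha,N_\alpha')\ne0$ with probability at most $Cs/M$. Hence
$$E_0\mathcal L_n^2\le\Big(1+\frac{Cs}M\big(e^{2C\mu k_0}-1\big)\Big)^s\le\exp\Big(\frac{Cs^2}M\,o(e^L-1)\Big)\to1.$$

*Case 3: $\mu\ge c\Lambda$ and $r^2(\sigma_+)/\varepsilon^2=o(\Lambda)$.* By (4), $m(\sigma_+)=o(\Lambda)$, and so $\log M=o(\Lambda)$. We always have
$$\Lambda\le\log(1+n/k^2)+2\log(1+M).$$
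Thus $r^2(\sigma_+)/\varepsilon^2=o(\log(1+n/k^2))$. Put the constant signal $r(\sigma_+)$ into a uniform $k$-subset of the channels. As in Lemma 5.2,
$$\log E_0\mathcal L_n^2\le\frac{k^2}n\big(e^{r^2(\sigma_+)/\varepsilon^2}-1\big)\to0.\qquad\square$$

### 5.2 Upper bounds

#### 5.2.1 Upper bounds for Theorem 1

By Lemma 4.4, the type I error is $\Phi(-u_n/2)+o(1)$. Uniformly over the alternative, the type II error is at most
$$\Phi\big(-(1/2-o(1))u_n+o(1)\big)+o(1)=\Phi(-u_n/2)+o(1).$$
Together with the lower bound, this proves part (2). □

#### 5.2.2 Upper bounds for Theorem 2

Fix $A\ge256$. We show that the type I error is at most $C/A$, with $C$ independent of $A$, and that the type II error tends to zero uniformly. A diagonal choice of $A_n$ then proves the theorem. Note that $|\mathcal J|\le CM$, and that $2^l\ge\max(8,\Lambda)$ for $l\in\mathcal J$ and large $n$.

**Type I error.** The moment generating function of the $\chi^2$-law gives
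$$\log E_0e^{y\chi_{il}}\le y^2\quad\text{for }0\le y\le(2^l/8)^{1/2}. \tag{14}$$
Put $\beta=\sqrt A\,L/k_0\le\sqrt A\,\Lambda$ and $v=1/(A(e^\Lambda-1))$. We claim that $\phi=\phi(\chi_{il})$ satisfies
$$\mathrm{Var}_0\,\phi\le v,\qquad \log E_0e^{\beta(\phi-E_0\phi)}\le\beta^2v. \tag{15}$$
For $\Lambda\le1$ this follows from (14), since $\beta/(A\sqrt\Lambda)\le1$ and $1/(A^2\Lambda)\le v$. For $\Lambda>1$, (14) with $y=\sqrt{\Lambda/8}$ gives
$$P_0(\phi>x)\le e^{-(1+x)A\Lambda/3},\qquad x\ge0.$$
Integrating this bound gives $E_0\phi^2e^{\beta\phi}\le e^{-A\Lambda/3}\le v$, which implies (15).

Since $e^\Lambda-1\ge nL/k_0^2$, (15) yields
$$E_0Y_l^2\le k_0^2/(AL),\qquad E_0e^{\beta Y_l}\le e^L. \tag{16}$$
If $s^2>M$, then $L\ge M/(2s^2)$. If $s^2\le M$, then $L\ge\log2$, and $x_+^2\le\beta^{-2}e^{\beta x}$ gives
$$E_0G^2(Y_l)\le\beta^{-2}e^{L-\sqrt AL/8}\le\beta^{-2}e^{-L}\le\beta^{-2}s^2/M.$$
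In both cases $\mathrm{Var}_0G(Y_l)\le3k^2/(AM)$.

To compare different levels we use the argument behind the maximal correlation inequality of [3]. The variable $G(Y_l)$ is a symmetric function of the first $m=2^l$ of the i.i.d. vectors $(y_{1j},\dots,y_{nj})$. Let $l'>l$ and $m'=2^{l'}$. Hoeffding's decomposition gives
$$\mathrm{Var}_0G(Y_{l'})=\sum_{d\ge1}\binom{m'}d c_d,\qquad c_d\ge0.$$
The conditional expectation of $G(Y_{l'})$ given the first $m$ vectors has variance
$$\sum_{d\geq1}\binom md c_d\le\frac m{m'}\mathrm{Var}_0G(Y_{l'}).$$
So the correlation of $G(Y_l)$ and $G(Y_{l'})$ is at most $2^{-|l-l'|/2}$. Summing over $\mathcal J$, we obtain
$$\mathrm{Var}_0U_n\le Ck^2/A,\qquad P_0(U_n>k)\le C/A. \tag{17}$$

**Type II error.** Let $\bar f\in F^n_{k,s}$, and for $i\in S$ put $l_i=l(\sigma_i)$ and $m_i=2^{l_i}$. By Lemma 4.1(a), if $C_0$ is large, the projection of $f_i$ on the first $m_i$ basis functions has $L_2$-norm at least
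$$\|V_{m_i/5}f_i\|_p\ge r(\sigma_i)/2.$$
Hence $\nu_i=E_{\bar f}\chi_{il_i}$ satisfies
$$\nu_i\ge\frac{r^2(\sigma_i)}{4\varepsilon^2\sqrt{2m_i}}\ge c\min(\sqrt{z_n},z_n)\sqrt\Lambda,\qquad \mathrm{Var}_{\bar f}\chi_{il_i}\le1+\nu_i. \tag{18}$$
Also $k\Lambda\ge1$ for large $n$. Indeed, if $\Lambda\le1$, then
$$2\Lambda\ge e^\Lambda-1\ge s^2L/k\ge\log(1+M)/k.$$
By (18) and Chebyshev's inequality, $\sum_{i\in S}\chi_{il_i}/(k\sqrt\Lambda)\to\infty$ in probability. Since $\phi(x)\ge x/(A\sqrt\Lambda)-1$,
$$k^{-1}\sum_{i\in S}\phi(\chi_{il_i})\to\infty\quad\text{in probability}. \tag{19}$$

The absolute value of a shifted standard Gaussian variable stochastically dominates that of an unshifted one. We may therefore couple the data with null data, marked by the superscript 0, so that $|y_{ij}|\ge|y^0_{ij}|$ for all $i,j$. The functions $\phi$ and $G$ are nondecreasing. When $s^2\le M$, we also have
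$$G(x+d)-G(x)\ge d-k_0/8-|x|\quad\text{for }d\ge0.$$
The set $\mathcal J_1=\{l_i:i\in S\}$ has at most $s$ elements. It follows that
$$U_n\ge\sum_{i\in S}\phi(\chi_{il_i})+U_n^0-\sum_{i\in S}\phi(\chi^0_{il_i})-\mathbf 1_{s^2\le M}\Big(\frac k8+\sum_{l\in\mathcal J_1}|Y_l^0|\Big).$$

Every term on the right after the first is $O_P(k)$. For $U_n^0$ this is (17). The sum of the $\phi(\chi^0_{il_i})$ is centered with variance at most $k/\Lambda\le k^2$ if $\Lambda\le1$, and is nonnegative with mean at most $k$ if $\Lambda>1$. When $s^2\le M$, the last sum has mean at most $sk_0/\sqrt{AL}=O(k)$ by (16).

All these bounds are uniform in $\bar f$. Together with (19), they give $\sup_{\bar f}P_{\bar f}(U_n\le k)\to0$. □

The thresholding over channels used here goes back to [2], [12]. The second thresholding, over the levels, is what exploits the bound on $s$.
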